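# BOUNDED LOSS FROM SIMPLE (s,S) RULES WHEN THE DEMAND DISTRIBUTION IS NOT KNOWN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper bounds the loss from not solving the dynamic program in the Bayesian inventory problem with a positive fixed order cost. Demand is bounded, observed and backlogged. The prior is arbitrary apart from a moment condition on the reciprocal of mean demand. A firm that picks, at each order, the (s,S) pair with the smallest posterior expected average cost is shown to be Bayes optimal up to an additive constant. The constant does not depend on the horizon or the discount factor, and depends on the prior only through the demand and moment bounds. To the same accuracy, the value of the dynamic program is a sum of values of static problems in two variables. Two examples are given. In the first, the cost of not knowing the distribution is unbounded. In the second, a firm that treats its forecast as the true distribution has an unbounded loss against the Bayes optimal policy. Under every Dirichlet process prior on a compact interval of positive demands, however, this still simpler rule also has bounded loss.

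## 1. INTRODUCTION

The optimal order of a firm that is learning its demand distribution solves a dynamic program whose state includes the firm's beliefs (Scarf [1959]). For some conjugate families the state can be reduced to one dimension (Scarf [1960], Azoury [1985]), and without fixed costs there are bounds on the loss from myopic policies (Lovejoy [1990]). Larson, Olson and Sharma [1991] allow both a fixed order cost and a Dirichlet process prior. They show that history-dependent (s,S) policies are optimal, and that these can differ from the policies obtained by treating the forecast as the truth. Their state contains the whole empirical distribution. They close by asking for a reduction of this state space or, failing that, for bounds on the loss from simple policies.

This paper answers both questions, up to an additive constant, for bounded demand. Under one moment condition, but with no restriction on the form of the prior, the total gain from planning for future learning is bounded uniformly in the horizon and the discount factor. No density, conjugacy, finite-dimensional parameter or uniqueness of optimal policies is assumed.

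Rules that ignore future learning are not new. Van Hee [1978] and Lovejoy [1993] build approximate policies and bounds for Bayesian control from problems with known parameters. Treating current beliefs as permanent is the anticipated utility of Kreps [1998], whose accuracy Cogley and Sargent [2008] examine numerically. Shapiro, Zhou, Lin and Wang [2023] prove that such a scheme converges in parametric models. Besbes, Chaneton and Moallemi [2022] compare myopic and Bayes optimal policies for a censored newsvendor.

With fixed costs, recent work takes a known distribution as its benchmark. Yuan, Luo and Shi [2021] obtain regret of order $\sqrt T$ over $T$ periods, up to logarithms, with censored sales. Xie, Ma and Xin [2024] and Hao, Xu and Hu [2026] estimate the costs of all (s,S) policies uniformly. That benchmark cannot give the present result, since the Bayes optimal policy itself can miss it by order $\sqrt T$. We know of no earlier horizon-free bound on the loss against the Bayes optimum in the fixed cost model.

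Section 2 sets out the model and two rules. The *posterior rule* averages the cost of each (s,S) pair over the posterior. The *forecast rule* evaluates it at the expected distribution. Section 3 shows that the posterior rule has bounded loss and gives a formula for the optimal cost.

Section 4 contains the examples. The first shows that not knowing the distribution can cost order $\sqrt T$, and order $\log T$ under a Dirichlet prior. The second gives a prior under which the forecast rule loses at least order $\log T$, *although one (s,S) pair is optimal for every distribution the firm considers possible*.

Section 5 treats Dirichlet process priors on a compact interval of positive demands. There the forecast rule has bounded loss, and the cost of not knowing the distribution is at most logarithmic.

Section 6 concludes. All proofs are in the Appendix.

## 2. THE INVENTORY MODEL AND THE STATIC PROBLEM

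A distribution $F$ is drawn from the prior. Given $F$, demands $\omega_1,\omega_2,\dots$ are independent with distribution $F$. In period $n=0,1,\dots$ the firm has observed $\omega_1,\dots,\omega_n$ and holds inventory $x_n$. It chooses a post-order level $z_n\ge x_n$, delivery is immediate, and $x_{n+1}=z_n-\omega_{n+1}$. The cost of the period is

$$K1\{z_n>x_n\}+c(z_n-x_n)+h(x_{n+1})^++p(-x_{n+1})^+,$$

where $K,h,p>0$ and $0\le c\le p$.

Let $J_{T,\beta}(\pi)$ be the expected cost of a policy $\pi$ over $T$ periods with discount factor $\beta\in(0,1]$. We allow $T=\infty$ if $\beta<1$. The Bayes optimal cost is $V_{T,\beta}=\inf_\pi J_{T,\beta}(\pi)$, where the infimum is over all history-dependent policies. Write $\mu(F)$ for the mean of $F$. The following is assumed throughout.

**Assumption A.** *With probability one $F$ is concentrated on $[0,B]$, and $E[\mu(F)^{-32}]\le M$.*

Every prior on distributions over $[a,B]$, with $a>0$, satisfies this assumption. Zero demand is permitted as long as mean demand is unlikely to be very small.[1]

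Put $\bar z=B+K/h$ and $I=[-K/p,\bar z]$, and let $W$ be the length of $I$. We assume $x_0\le\bar z$. Unless stated otherwise, $C$ denotes constants that depend only on $K,h,p,B,M$.

A quantity is *known at $n$* if it is a measurable function of $\omega_1,\dots,\omega_n$. Let $E_n$ denote expectation given these demands, computed from a version of the posterior that does not depend on their order. The *forecast* is $F_n=E_nF$. Define

$$L(z,F)=\int\left[h(z-\omega)^++p(\omega-z)^+\right]dF(\omega),\qquad L_n(z)=L(z,F_n).$$

Let $y_n\in[0,B]$ be the smallest minimizer of the convex function $L_n$.

A *pair* is a point $q=(s,S)$ with $s\le S$ and $s,S\in I$. It prescribes ordering up to $S$ when inventory falls below $s$. If $U_F=\sum_{t\ge0}F^{*t}$ is the renewal function of $F$, the long run average cost of the pair, net of purchases, is

$$g(q,F)=\frac{K+\int_{[0,S-s]}L(S-z,F)\,dU_F(z)}{U_F(S-s)}. \tag{2.1}$$

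Define

$$g^*(F)=\inf_q g(q,F),\qquad g_n(q)=E_n\,g(q,F),\qquad \gamma_n=\inf_q g_n(q),\qquad \bar\gamma_n=E\gamma_n .$$

Thus $\gamma_n$ is the value of a static problem, in which the firm must commit forever to one pair after $n$ observations.

**LEMMA 1.** *(i) $\gamma_n$ is a bounded supermartingale. (ii) Every pair has a translate with $s\le y_n\le S$ at which neither $g_n$ nor $g(\cdot,F_n)$ is larger. (iii) $0\le\bar\gamma_n-Eg^*(F)\le Cn^{-1/2}$ for $n\ge1$.*

**Definition.** *A* cycle rule *is given by pairs $q_n=(s_n,S_n)$, known at $n$, with $s_n\le y_n\le S_n$. Period 0 is a review. At a review in period $n$ the firm acts as follows.*

- *If $x_n\le S_n$, it starts a cycle by setting $z_n=S_n$. It orders nothing more until the first period that opens with inventory below $s_n$. That period is the next review.*
- *If $x_n>S_n$, it waits. It orders nothing, and period $n+1$ is a review.*

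*A cycle rule is a* posterior rule *if $g_n(q_n)\le\gamma_n+(n+1)^{-2}$ for all $n$. It is a* forecast rule *if $g(q_n,F_n)\le g^*(F_n)+(n+1)^{-2}$ for all $n$.*

Both kinds of rule exist by Lemma 1(ii).[2] Neither uses $T$, $\beta$ or $c$.

## 3. BOUNDED LOSS OF (s,S) RULES UNDER LEARNING

We compare every policy with the sum of the static values,

$$\Gamma_{T,\beta}=\sum_{n<T}\beta^n(\bar\gamma_n+cE\omega_1)-cx_0 .$$

The comparison is made through the relative cost $\psi_n(z)=L_n(z)-\gamma_n$. For a known distribution, this kind of accounting underlies the optimality proof of Zheng [1991]. It remains exact when beliefs change during a cycle.

**LEMMA 2.** *Let $q=(s,S)$ be a pair known at $n$, and put $X_t=S-\omega_{n+1}-\dots-\omega_{n+t}$. Then*

$$E_n\Big[K+\sum_{t\ge0}1\{X_t\ge s\}\psi_{n+t}(X_t)\Big]=E_n\sum_{t\ge0}1\{X_t\ge s\}\big[g_{n+t}(q)-\gamma_{n+t}\big]\ge0 .$$

For a posterior rule, the right side measures how far the chosen pair goes out of date within one cycle. These amounts are summable because $\bar\gamma_n$ decreases to its limit at a polynomial rate.

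**LEMMA 3.** *Every cycle rule $\pi$ satisfies*

$$J_{T,\beta}(\pi)\le\Gamma_{T,\beta}+C+C\sum_{n\ge0}(n+1)^{1/30}\,E\big[g_n(q_n)-\gamma_n\big].$$

The matching lower bound is the main step. Lemma 2 does not apply to an optimal policy, which revises its reorder point during a cycle using the same demands that deplete its stock.

By exchangeability, those demands can be swapped with any of many later blocks of demands. The gain from revision is then due to blocks in which the reorder point moves across the inventory level. At a fixed level, the gains from successive crossings telescope. Averaging over the blocks leaves a gain small enough to be summed over all periods.

**LEMMA 4.** *Every policy $\pi$ satisfies $J_{T,\beta}(\pi)\ge\Gamma_{T,\beta}-C$.*

The main result follows.

**THEOREM 5.** *There is a constant $C=C(K,h,p,B,M)$ such that, for every prior satisfying Assumption A, every $x_0\le\bar z$, every posterior rule $\pi$, and all $T$ and $\beta$,*

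$$\Gamma_{T,\beta}-C\;\le\;V_{T,\beta}\;\le\;J_{T,\beta}(\pi)\;\le\;\Gamma_{T,\beta}+C .$$

The theorem bounds the *total* loss, even without discounting. A firm that knows its horizon and solves the full dynamic program saves at most $2C$ over one that carries out a minimization in two variables at each review.

## 4. EXAMPLES

To put Theorem 5 in perspective, define the *cost of not knowing $F$* by

$$R_T=V_{T,1}-\big[T\,(Eg^*(F)+cE\omega_1)-cx_0\big].$$

When demand is bounded away from zero, Theorem 5 applied to degenerate priors shows that the bracket is within a constant of the expected cost of a firm that is told $F$. In general, Theorem 5 gives

$$\Big|R_T-\sum_{n<T}\big(\bar\gamma_n-Eg^*(F)\big)\Big|\le C, \tag{4.1}$$

so that $R_T\le C\sqrt T$ by Lemma 1(iii).

In both examples $h=1$, $p=3$, $c=0$, $K=1000$, $B=1002$ and $x_0=0$. Demand is 1000, 1001 or 1002, with probabilities $u$, $v$ and $1-u-v$. Near $(u,v)=(2/3,2/9)$, it is optimal either to order up to 1001 every period or to order up to 2001 every second period. The respective average costs are

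$$g^{(1)}=1003-2u-3v,\qquad g^{(2)}=1004-5u-\tfrac52v+2u^2 .$$

Their difference is

$$f=g^{(2)}-g^{(1)}=1-3u+\tfrac12v+2u^2 .$$

We use $(u,f)$ as coordinates for the distribution.

**EXAMPLE 1.** In Case 1, $T$ is large and the prior gives probability 1/2 to each of the points $(u,f)=(2/3,\pm T^{-1/2})$. In Case 2, the prior is Dirichlet with parameter $(1,1,1)$.

**EXAMPLE 2.** Let $u$ be uniform on $[2/3-\delta,2/3+\delta]$. Independently, let $f=0$ with probability $1-\epsilon$, and let $f$ be uniform on $[0,\delta]$ otherwise. For small $\delta$, ordering every period has the least average cost under every distribution in the support. But $f$ is convex in the probabilities, so the forecast can have $f<0$.

**PROPOSITION 6.** *There is a $\kappa>0$ such that the following hold for all large $T$.*

*(i) In Example 1, $R_T\ge\kappa\sqrt T$ in Case 1 and $R_T\ge\kappa\log T$ in Case 2.*

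*(ii) In Example 2, with suitable fixed $\delta,\epsilon>0$, every forecast rule $\pi$ has $J_{T,1}(\pi)-V_{T,1}\ge\kappa\log T$.*

Thus Theorem 5 becomes false if the posterior rule is replaced by the forecast rule.

## 5. THE DIRICHLET PROCESS

In this section $F$ is a Dirichlet process with parameter $\alpha$, written $F\in D(\alpha)$. Here $\alpha$ is any finite non-null measure on $[a,B]$, with $a>0$, and $\alpha_0$ is its total mass. Constants may now also depend on $a$ and $\alpha_0$. Let $\delta_\omega$ be the unit mass at $\omega$.

**Fact 1** (Ferguson [1973], Sethuraman [1994]).

*(a) The posterior is $D(\alpha+\sum_{i\le n}\delta_{\omega_i})$. Hence $F_n=(\alpha+\sum_{i\le n}\delta_{\omega_i})/(\alpha_0+n)$ and*

$$E_n(F-F_n)^{\otimes2}=\frac1{\alpha_0+n+1}\int(\delta_\omega-F_n)^{\otimes2}\,dF_n(\omega).$$

*(b) $F$ can be written as $\sum_i b_i\delta_{\xi_i}$ with $b_i=v_i\prod_{j<i}(1-v_j)$. The $v_i$ are Beta$(1,\alpha_0)$, the $\xi_i$ have distribution $F_0$, and all are independent.*

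*(c) $(F,\omega_1)$ has the law of $((1-v)F'+v\delta_\xi,\ \xi)$, where $F'\in D(\alpha)$, $v$ is Beta$(1,\alpha_0)$, $\xi$ has distribution $F_0$, and the three are independent.*

By (a), the criteria $g_n(q)$ and $g(q,F_n)$ differ by about $r(q,F_n)/2n$, where

$$r(q,G)=\int\frac{d^2}{dt^2}\,g\big(q,(1-t)G+t\delta_\omega\big)\Big|_{t=0}\,dG(\omega).$$

Errors of order $1/n$ are not summable. Under the Dirichlet process, however, nearly optimal pairs have nearly the same $r$, so the error has little effect on the choice between them. Let $\Omega(F,\epsilon)$ be the supremum of $|r(q,F)-r(q',F)|$ over pairs $q,q'$ whose costs under $F$ are below $g^*(F)+\epsilon$.

**LEMMA 7.** *$E\,\Omega(F,\epsilon)\le C\epsilon^{1/4}$ for $0<\epsilon\le1/2$.*

**THEOREM 8.** *Let $F\in D(\alpha)$, with $\alpha$ concentrated on $[a,B]$ and $a>0$, and let $x_0\le\bar z$. There is a constant $C=C(K,h,p,a,B,\alpha_0)$ such that:*

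*(i) $R_T\le C\log(T+1)$ for all finite $T\ge1$.*

*(ii) Every forecast rule $\pi$ satisfies $J_{T,\beta}(\pi)\le V_{T,\beta}+C$ for all $T$ and $\beta$.*

By Proposition 6(i), the order in (i) cannot be improved. Part (ii) says that the discrepancies found by Larson, Olson and Sharma have bounded total value for these priors. It is enough to update the forecast and solve, at each review, an ordinary (s,S) problem with a known distribution.

## 6. CONCLUDING REMARKS

The results separate three costs. Not knowing the demand distribution can cost order $\sqrt T$. Replacing the posterior by its mean can cost a further amount of order at least $\log T$, though only a constant under the Dirichlet priors of Section 5. Ignoring future learning, as the posterior rule does, costs only a constant under every prior satisfying Assumption A.

The constants produced by the proofs are too large to serve as numerical guarantees, and the exponent 32 has not been optimized. Unbounded demand is not covered, nor is the forecast rule when demand can be arbitrarily small. The argument also requires that demand be observed whatever the firm orders.

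## APPENDIX: PROOFS

Throughout, $\|\cdot\|$ is the supremum norm on the real line, and distributions are identified with their distribution functions. The functions $L$, $|\psi_n|$ and $g$ are bounded by $C$ for levels in $I$. Integration by parts gives

$$\|L(\cdot,F)-L(\cdot,G)\|\le(h+p)\int_0^B|F(\omega)-G(\omega)|\,d\omega. \tag{A.1}$$

Let $\theta_n=\min\{t:\omega_{n+1}+\dots+\omega_{n+t}>W\}$. Given $F$, its mean is $U_F(W)$, which is at most $(W+B)/\mu(F)$ by Wald's identity. By Markov's inequality, each successive stretch of $\lceil2U_F(W)\rceil$ periods has total demand above $W$ with probability at least 1/2. Hence $E[\theta_n^{32}\mid F]\le C\mu(F)^{-32}$, and

$$E\theta_n^{32}\le C,\qquad E(\theta_n-\ell)^+\le C\ell^{-31}\quad(\ell\ge1). \tag{A.2}$$

Let $\hat F_n=(\delta_B+\sum_{i\le n}\delta_{\omega_i})/(n+1)$, which has positive mean. By Dvoretzky, Kiefer and Wolfowitz [1956], the empirical distribution is farther than $x$ from $F$ with probability at most $Ce^{-2nx^2}$. Therefore

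$$E\big[\|\hat F_n-F\|^{16}\mid F\big]\le Cn^{-8}. \tag{A.3}$$

**Proof of Lemma 1.** (i) Consider the countable set of pairs whose coordinates are rational or are endpoints of $I$. Any pair is a limit of such pairs with $s'\uparrow s$ and $S'\downarrow S$. Along this sequence $g$ converges boundedly, because $U_F$ is right-continuous. So $\gamma_n$ is the infimum of countably many uniformly bounded martingales.

(ii) Formula (2.1) averages $L$ over levels in $[s,S]$. For $x>0$ and any $G$, convexity gives

$$g((s+x,S+x),G)-g((s,S),G)\le L(S+x,G)-L(S,G),$$
$$g((s-x,S-x),G)-g((s,S),G)\le L(s-x,G)-L(s,G).$$

If $S<y_n$, use the first inequality with $x=y_n-S$. If $s>y_n$, use the second with $x=s-y_n$. The right side is non-positive for $G=F_n$, and so is its posterior mean for $G=F$.

(iii) Let $G$ have positive mean. Put $\Delta=S-s$ and $\phi(z)=L(S-z,F)-g(q,F)$. With integrals over $[0,\Delta]$, we have $K+\int\phi\,dU_F=0$. Hence

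$$U_G(\Delta)\,[g(q,G)-g(q,F)]=\int[L(S-z,G)-L(S-z,F)]\,dU_G+\int\phi\,d(U_G-U_F).$$

The identity $U_G-U_F=U_G*U_F*(G-F)$ shows that $|U_G-U_F|\le U_G(\Delta)U_F(\Delta)\|G-F\|$ on $[0,\Delta]$. Since $\phi$ is bounded and Lipschitz, integration by parts and (A.1) give

$$|g(q,G)-g(q,F)|\le C\|G-F\|/\mu(F).$$

Fix $N\ge1$. By (A.3), the error $e=\sup_q|g(q,\hat F_N)-g(q,F)|$ satisfies $Ee^2\le C/N$. Let $\hat q$ be known at $N$ and minimize $g(\cdot,\hat F_N)$ to within $1/N$. Put $Y=g(\hat q,F)$. Then $0\le Y-g^*(F)\le2e+1/N$, and $Y$ is within $e$ of a quantity known at $N$. Consequently

$$E(Y-g^*(F))^2\le C/N,\qquad E(Y-E_NY)^2\le C/N. \tag{A.4}$$

Moreover

$$E_k\,g^*(F)\le\gamma_k\le E_kY\qquad(k\ge N). \tag{A.5}$$

Taking expectations with $k=N$ proves (iii). //

Since $\bar\gamma_n$ is non-increasing, part (iii) implies

$$\sum_{n=N}^{2N-1}(\bar\gamma_n-\bar\gamma_{n+m})\le CmN^{-1/2}\qquad(m\ge1). \tag{A.6}$$

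**Proof of Lemma 2.** Condition on $F$ and the first $n$ demands. By (2.1), the variables

$$K+\sum_t1\{X_t\ge s\}L(X_t,F)\qquad\text{and}\qquad\sum_t1\{X_t\ge s\}g(q,F)$$

have the same mean. Both are bounded by $C\theta_n$. Since $X_t$ is known at $n+t$, under $E_n$ we may replace $L(X_t,F)$ by $L_{n+t}(X_t)$ and $g(q,F)$ by $g_{n+t}(q)$. Subtract $E_n\sum_t1\{X_t\ge s\}\gamma_{n+t}$ from both sides. //

The next two proofs need three properties of $\psi$.

**Lemma A.** *(a) Let $i\le k$, and let $\iota\in[0,1]$ and a bounded $X$ be known at $i$. Then*

$$0\le E[\iota\,\psi_k(X)]-E[\iota\,\psi_i(X)]\le\bar\gamma_i-\bar\gamma_k .$$

*(b) For each $N\ge1$ there are numbers $0\le w_N\le w_{N+1}\le\dots\le C/N$ such that*

$$E\|\psi_k-\psi_i\|^2\le w_k-w_i\qquad(N\le i\le k).$$

*(c) For $n\ge1$, let $\mathcal E_n$ be the event that $\psi_k(y_i)\le0$ for all integers $i,k\in[n/2,2n]$. Then $P(\mathcal E_n^c)\le Cn^{-3}$.*

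**Proof of Lemma A.** (a) Both $E[\iota L_k(X)]$ and $E[\iota L_i(X)]$ equal $E[\iota L(X,F)]$. The difference in question is therefore $E[\iota(\gamma_i-E_i\gamma_k)]$, and $\gamma_i\ge E_i\gamma_k$.

(b) Take $Y$ as in (A.4), and put $\zeta_k=E_kY-\gamma_k$ for $k\ge N$. By Lemma 1(i) and (A.5), this is a submartingale with $0\le\zeta_k\le E_k(Y-g^*(F))$. Hence

$$E(\zeta_k-\zeta_i)^2=E\zeta_k^2-E\zeta_i^2-2E[\zeta_i(\zeta_k-\zeta_i)]\le E\zeta_k^2-E\zeta_i^2 .$$

Now $\psi_k=L_k-E_kY+\zeta_k$. By (A.1) and the orthogonality of martingale increments, the required inequality holds with

$$w_k=C\,E\Big[\int_0^B(F_k-F_N)^2d\omega+(E_kY-E_NY)^2+\zeta_k^2\Big].$$

The first term has mean at most $E\int(F-F_N)^2\le E\int(F-\hat F_N)^2\le C/N$. The other two have mean at most $C/N$ by (A.4).

(c) Let $\chi_k=\|F-F_k\|+E_k\|F-F_k\|$. Since $\|F_k-\hat F_k\|\le E_k\|F-\hat F_k\|$, (A.3) gives $E\chi_k^{16}\le Ck^{-8}$.

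By (2.1) and the bound on $U_F(W)$, every pair costs at least

$$\underline g(F)=\min_zL(z,F)+K\mu(F)/(W+B).$$

This function is Lipschitz in $F$, so $\gamma_k\ge E_k\underline g(F)\ge\underline g(F)-C\chi_k$. By (A.1), $L_k(y_i)\le\min_zL(z,F)+C(\chi_i+\chi_k)$. Thus

$$\psi_k(y_i)\le C(\chi_i+\chi_k)-K\mu(F)/(W+B).$$

If $\mathcal E_n$ fails, some $k\in[n/2,2n]$ has $\chi_k\ge\mu(F)/C$. For each such $k$, this has probability at most $CE(\chi_k/\mu(F))^8\le Cn^{-4}$, by the Cauchy–Schwarz inequality and Assumption A. //

**Reduction.** It suffices to prove Lemmas 3 and 4 for finite $T$, $\beta=1$ and $c=0$.

First, $J_{T,\beta}$ is the average of the costs $J_{m,1}$ with weights $\beta^{m-1}-\beta^m$ for $1\le m<T$, and weight $\beta^{T-1}$ for $m=T$ if $T$ is finite. The same is true of $\Gamma$.

Second, undiscounted purchases cost $c(x_T-x_0+\omega_1+\dots+\omega_T)$. Under a cycle rule, $cx_T\le p\bar z$. Under any policy, $cx_T$ plus the last shortage cost is non-negative. So the lower bound for $c=0$ and $T-1$ periods implies the one for general $c$ and $T$ periods.

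After this reduction,

$$J_{T,1}(\pi)-\Gamma_{T,1}=E\sum_{n<T}\big[K1\{z_n>x_n\}+\psi_n(z_n)\big]. \tag{A.7}$$

In both proofs we group the periods $n\ge1$ into ranges $N\le n<2N$, with $N$ a power of 2. In each range we put $\ell=\lceil N^{1/30}\rceil$.

**Proof of Lemma 3.** Under a cycle rule $z_n\in I$ for all $n$. Completing the cycle in progress at $T$ changes (A.7) by at most $CE\theta_T\le C$. It remains to bound the contributions of complete cycles and of waiting periods.

*Cycles.* Put $\eta_n=g_n(q_n)-\gamma_n$. The variable $g_{n+t}(q_n)-\gamma_{n+t}$ lies in $[0,C]$ and has mean $E\eta_n+\bar\gamma_n-\bar\gamma_{n+t}$. A cycle starting at $n$ lasts at most $\theta_n$ periods. By Lemma 2 and (A.2), its expected contribution is at most $C$ if $n=0$, and otherwise at most

$$\ell E\eta_n+\ell(\bar\gamma_n-\bar\gamma_{n+\ell})+C\ell^{-31}.$$

By (A.6), the last two terms sum over a range to at most $C\ell^2N^{-1/2}+CN\ell^{-31}\le CN^{-1/30}$. This is summable over powers of 2. The first term gives the series in the lemma.

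*Waiting.* Let $n\ge2$ and $i=\lceil n/2\rceil$. Suppose that the firm waits at $n$, that $\theta_i\le n-i$, and that $\mathcal E_n$ holds. Some cycle started in periods $i,\dots,n-1$, since otherwise $x_n<\bar z-W<0\le S_n$.

Let $k$ be the last such start. That cycle has ended, so

$$y_n\le S_n<x_n<s_k\le y_k .$$

The convex function $\psi_n$ is non-positive at $y_n$ and $y_k$, and hence at $x_n$. Waiting at $n$ therefore contributes at most $C[P(\mathcal E_n^c)+P(\theta_i>n-i)]\le Cn^{-3}$, which is summable. Waiting in periods 0 and 1 contributes at most $C$. //

**Proof of Lemma 4.** The proof has five steps.

*Step 1: Restricting the policy.* We may assume that $z_n\le\bar z$, and that orders occur only when $x_n<y_n$. Restrictions of this type go back to Veinott [1966]. We verify them directly.

Call a period high if $z_n>\bar z$. Define a new policy by $z_n'=\max(x_n',B)$ in high periods and $z_n'=z_n$ otherwise. By induction it is feasible, with $z_n'\le\min(z_n,\bar z)$. In a high period its cost, including any setup, is at most $L_n(z_n)$, because $L_n$ has slope $h$ above $B$. Its only other extra setups come just after a maximal run of high periods. Each of these is offset by the original order that began the run.

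Next, starting from the capped policy, set $z_n'=z_n$ if $x_n'<y_n$, and $z_n'=x_n'$ otherwise. Then either $z_n'=z_n$ or $y_n\le z_n'\le z_n$, so $L_n(z_n')\le L_n(z_n)$. The two inventories agree initially and after each order of the new policy. Each of its orders can therefore be matched with a distinct original order placed no later. Neither change raises expected cost.

Now divide time into cycles, which start at period 0 and at each order before $T$. Extend the last cycle, without orders, until the first $k\ge T$ with $x_k<y_k$. Charge $K$ at period 0 even if no order is placed. These changes alter (A.7) by at most $K+CE\theta_T$.

Fix $n$, and let $A$ be the event that a cycle starts at $n$. On $A$, let $S=z_n$ and let $\tau$ be the length of the cycle. Off $A$, set $S=\tau=0$. With $X_t=S-\omega_{n+1}-\dots-\omega_{n+t}$, we have $X_\tau<y_{n+\tau}$ on $A$. Put

$$Q_n=E\,1_A\Big[K+\sum_{t<\tau}\psi_{n+t}(X_t)\Big].$$

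It suffices to show that $Q_n\ge-\epsilon_n$, where $\epsilon_n\ge0$ and $\sum_n\epsilon_n\le C$.

The pair $(y_k,y_k)$ shows that $\gamma_k\le K+\min L_k$. Since $L_k$ has slope $-p$ below zero, $\psi_k>0$ to the left of $I$. In particular $Q_n\ge-CE\theta_n\ge-C$. We may therefore ignore a fixed number of ranges and assume that $m=\ell^{13}\le N$.

*Step 2: Replacing $\tau$ by a threshold chosen with hindsight.* Let $\sigma_k$ be the smallest $z$ with $\psi_k(z)\le0$, or $y_k$ if there is none. Then $\sigma_k\in I$, and $\psi_k>0$ to the left of $\sigma_k$. On $\mathcal E_n$, convexity gives

$$\sigma_k\le y_i\quad\text{and}\quad\psi_k\le0\text{ on }[\sigma_k,y_i]\qquad(n\le i,k\le2n). \tag{A.8}$$

For $j=0,\dots,\ell^{12}$, write $k_j=n+j\ell$, $\psi^j=\psi_{k_j}$ and $\sigma^j=\sigma_{k_j}$. Note that $k_j\le n+m\le2n$.

Fix $j\ge1$. Let $\iota_t=1_A1\{t<\tau,\ X_t\in I\}$, which is known at $n+t$. In $Q_n$, drop the positive terms with $X_t\notin I$, truncate at $\ell$ using (A.2), and apply Lemma A(a). This gives

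$$Q_n\ge E\Big[K1_A+\sum_{t<\ell}\iota_t\psi^j(X_t)\Big]-C\ell^{-31}-\ell(\bar\gamma_n-\bar\gamma_{n+m}).$$

On $A\cap\mathcal E_n$ we have $\iota_t\psi^j(X_t)\ge1\{X_t\ge\sigma^j\}\psi^j(X_t)$ for $t<\ell$. To see this, consider the two ways in which the indicators can differ.

- If $\iota_t=1$ and $X_t<\sigma^j$, then $\psi^j(X_t)>0$.
- If $\iota_t=0$ and $X_t\ge\sigma^j$, then $\tau\le t$ and $X_t\le X_\tau<y_{n+\tau}$. So $\psi^j(X_t)\le0$ by (A.8).

All these terms are bounded by $C$. Hence

$$Q_n\ge E\,1_A\Big[K+\sum_{t<\ell}1\{X_t\ge\sigma^j\}\psi^j(X_t)\Big]-\epsilon_n', \tag{A.9}$$

where $\epsilon_n'=C\ell^{-31}+C\ell n^{-3}+\ell(\bar\gamma_n-\bar\gamma_{n+m})$.

*Step 3: Exchanging blocks.* Let $X_t^j=S-\omega_{k_{j-1}+1}-\dots-\omega_{k_{j-1}+t}$. Swap the demands numbered $k_0+1,\dots,k_1$ with those numbered $k_{j-1}+1,\dots,k_j$. This preserves the law of the demands. It leaves $A$ and $S$ unchanged. It also leaves $\psi^j$ and $\sigma^j$ unchanged, since they are symmetric in the first $k_j$ demands. So (A.9) holds with $X_t^j$ in place of $X_t$.

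The earlier threshold $\sigma^{j-1}$ is known at $k_{j-1}$. Apply Lemma 2 at that time to $(\sigma^{j-1},S)$, truncate at $\ell$, and use the left inequality of Lemma A(a). We obtain

$$E\,1_A\Big[K+\sum_{t<\ell}1\{X_t^j\ge\sigma^{j-1}\}\psi^j(X_t^j)\Big]\ge-C\ell^{-31}.$$

(Where $S<\sigma^{j-1}$, the sum vanishes and Lemma 2 is not needed.) Define

$$f_j(x)=\big(1\{x\ge\sigma^{j-1}\}-1\{x\ge\sigma^j\}\big)\psi^j(x),$$

and note that $|f_j|\le C$. Combining the two bounds and averaging over $j$ gives

$$Q_n\ge-C\epsilon_n'-\ell^{-12}\sum_{t<\ell}\sum_{j=1}^{\ell^{12}}E\big[1_{\mathcal E_n}f_j(X_t^j)\big]. \tag{A.10}$$

*Step 4: Bounding the crossings.* Fix $t<\ell$. With $w$ as in Lemma A(b), put $\rho_n=(w_{n+m}-w_n)^{1/2}$. Define

$$\lambda_j(z)=\psi^j(z)^+-1\{\psi^{j-1}(z)>0\}\,\psi^j(z).$$

This equals $|\psi^j(z)|$ if exactly one of $\psi^{j-1}(z)$ and $\psi^j(z)$ is positive, and zero otherwise. Summing over $j$ gives the discrete Tanaka formula

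$$\sum_j\lambda_j(z)=\psi_{n+m}(z)^+-\psi_n(z)^+-\sum_j1\{\psi^{j-1}(z)>0\}\big[\psi^j(z)-\psi^{j-1}(z)\big].$$

If $z$ is bounded and known at $n$, the last sum has non-negative mean by Lemma A(a). Lemma A(b) then gives

$$\sum_jE\lambda_j(z)\le\rho_n. \tag{A.11}$$

Consider the law of $S-Z$, where $Z$ has distribution $\hat F_n^{*t}$. Let $\mathcal Z$ consist of its quantiles of orders $i/\ell^4$, for $i=1,\dots,\ell^4$. These points are known at $n$. An interval that misses $\mathcal Z$ has mass at most $\ell^{-4}$ under this law.

Let $O_j$ consist of the $x\ge\sigma^{j-1}$ for which $[\sigma^{j-1},x]$ misses $\mathcal Z$, together with the $x<\sigma^{j-1}$ for which $[x,\sigma^{j-1})$ misses $\mathcal Z$. This is an interval that misses $\mathcal Z$, and it is known at $k_{j-1}$. Given $F$ and the first $k_{j-1}$ demands, $S-X_t^j$ has distribution $F^{*t}$. Since $\|F^{*t}-\hat F_n^{*t}\|\le t\|F-\hat F_n\|$,

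$$P(X_t^j\in O_j)\le\ell^{-4}+C\ell N^{-1/2}\le C\ell^{-4}. \tag{A.12}$$

Suppose $\mathcal E_n$ holds. By (A.8), both thresholds $\sigma^{j-1}$ and $\sigma^j$ lie in $(-\infty,y_{k_j}]$. On this half-line $\psi^j$ is non-increasing, and each of $\psi^{j-1}$ and $\psi^j$ is positive exactly to the left of its threshold.

The function $f_j$ vanishes outside the half-open interval between the thresholds. Inside that interval $f_j=\lambda_j\le\|\psi^j-\psi^{j-1}\|$, and $\lambda_j(x)$ does not decrease as $x$ moves toward $\sigma^{j-1}$. If $x\notin O_j$, such a move reaches a point of $\mathcal Z$ without leaving the interval. Hence, on $\mathcal E_n$,

$$f_j(x)\le\sum_{z\in\mathcal Z}\lambda_j(z)+\|\psi^j-\psi^{j-1}\|\,1\{x\in O_j\}.$$

By (A.11), (A.12), Lemma A(b) and the Cauchy–Schwarz inequality,

$$\sum_jE\big[1_{\mathcal E_n}f_j(X_t^j)\big]\le\ell^4\rho_n+\rho_n\big(C\ell^{12}\ell^{-4}\big)^{1/2}\le C\ell^4\rho_n .$$

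*Step 5: Summing.* By (A.10) we may take $\epsilon_n=C\epsilon_n'+C\ell^{-7}\rho_n$. Over a range, $\sum\rho_n^2\le Cm/N$, so $\sum\rho_n\le Cm^{1/2}=C\ell^{13/2}$. Together with (A.6), this gives

$$\sum_{n=N}^{2N-1}\epsilon_n\le C\big(N\ell^{-31}+\ell N^{-2}+\ell^{14}N^{-1/2}+\ell^{-1/2}\big)\le CN^{-1/60}.$$

The right side is summable over powers of 2. //

**Proof of Theorem 5.** For a posterior rule, the series in Lemma 3 is at most $\sum_n(n+1)^{1/30-2}<\infty$. Combine Lemmas 3 and 4. //

**Proof of Proposition 6.** Choose a closed disc $\mathcal D$ around $(u,v)=(2/3,2/9)$ on which all three probabilities exceed 1/10 and

$$u<\tfrac34<u+v,\qquad u^2<\tfrac12<u^2+2uv,\qquad g^{(1)},g^{(2)}<1001.5 .$$

For $F\in\mathcal D$, pairs fall into three types.

*Type 1: $S-s<1000$.* Cycles last one period. The cost $K+L(S,F)$ is convex in $S$, with slopes $4u-3<0$ and $4(u+v)-3>0$ on the two sides of 1001. Its minimum is $g^{(1)}$.

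*Type 2: $1002\le S-s<2000$.* Cycles last two periods. The cost is convex in $S$, with slopes $2u^2-1<0$ and $2(u^2+2uv)-1>0$ on the two sides of 2001. Its minimum is $g^{(2)}$.

*Type 3: all other pairs.* These cost more than 1002. Indeed, cycles last at most three periods, because $W<3000$. Put $e_j=K+\sum_{t<j}L(X_t,F)-1002j$. The bounds $L(z,F)\ge|z-1000|-2$, $L(z,F)\ge3(1000-z)^+$ and $S\le2002$ give

$$e_1\ge|S-1000|-4,\qquad e_2\ge|S-2000|-6,\qquad e_3\ge1986 .$$

For a pair of type 3, either the lengths 1 and 2 each have probability at least 1/10, or the length 3 has probability at least 1/100. In both cases $e_j$, evaluated at the length of the cycle, has positive mean.

It follows that $g^*=\min(g^{(1)},g^{(2)})$ on $\mathcal D$.

(i) Let $F^\pm\in\mathcal D$ have coordinates $(u,\pm\rho)$, with $0<\rho\le1/2$. Every pair costs at least $\rho$ more than the optimum under one of these distributions. Their Kullback–Leibler divergence is at most $C\rho^2$.

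Any two laws satisfy $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P,P')}$ (Tsybakov [2009], Lemma 2.6). Hence, for a pair chosen from $n\le\rho^{-2}$ observations, the expected excess costs under $F^+$ and $F^-$ sum to at least $\rho/C$.

In Case 1 this gives $\bar\gamma_n-Eg^*\ge T^{-1/2}/C$ for all $n<T$. In Case 2 the prior has constant density in $(u,f)$. Integrating over $u$ near 2/3 and $0<\rho<n^{-1/2}$ gives $\bar\gamma_n-Eg^*\ge1/(Cn)$ for large $n$. Now apply (4.1).

(ii) Fix $\delta$ so that the support of the prior lies in $\mathcal D$. Then $F_n\in\mathcal D$ as well. Let $\epsilon\le1/2$.

Let $A_n$ be the event that the empirical frequencies $(\hat u,\hat v)$ lie within $3n^{-1/2}$ of a point of the support with $f=0$. Denote the first coordinate of such a point by $u_0$. Chebyshev's inequality gives $P(A_n\cap A_{n+1})\ge1/3$.

The likelihood is proportional to $e^{-n\,\mathrm{KL}}$, where KL is the divergence of the empirical distribution from $F$. On $\mathcal D$ this divergence lies between constant multiples of the squared Euclidean distance. So on $A_n$, the function $e^{-n\,\mathrm{KL}}$ is bounded above and below by functions of the form

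$$c'\exp\{-c''n[(u-u_0)^2+f^2]\},\qquad c',c''>0 .$$

For large $n$, its prior integral is therefore of exact order $n^{-1/2}$. Its prior integral against $f$ is of exact order $\epsilon n^{-3/2}$. The posterior density of $u$ is at most a constant times $n^{1/2}$. Thus there are $c_1,c_2,c_3>0$, independent of $\epsilon$, such that on $A_n$ for large $n$,

$$c_1\epsilon/n\le E_nf\le c_2\epsilon/n,\qquad \mathrm{Var}_n(u)\ge c_3/n .$$

Fix $\epsilon\le c_3/c_2$. Then on $A_n$,

$$f(F_n)=E_nf-2\,\mathrm{Var}_n(u)\le-c_3/n .$$

For large $n$, a forecast rule must therefore have a pair of type 2 on $A_n$. Its posterior expected cost exceeds $E_ng^*$ by at least $c_1\epsilon/n$.

Since $y_n=1001$ for all $n$, every review results in an order. For $n\ge1$ no pair of type 3 is chosen. So after the first cycle, one of any two consecutive periods is a review. By (2.1), a cycle started at $n$ has the same expected cost as its length times $g(q_n,F)$. Completing the last cycle, we obtain

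$$J_{T,1}(\pi)\ge TEg^*+\sum_{n<T}E\big[1\{n\text{ is a review}\}\,(g_n(q_n)-E_ng^*)\big]-C .$$

The terms of the sum are non-negative. For large $n$, those numbered $n$ and $n+1$ together contribute at least $c_1\epsilon/(3(n+1))$. Finally, ordering up to 1001 every period shows that $V_{T,1}\le TEg^*$. //

**Proof of Lemma 7.** Cycles last at most $d=\lfloor W/a\rfloor+1$ periods. Put $Z_t=\omega_1+\dots+\omega_t$. For $G$ on $[a,B]$, the numerator and denominator of $g(q,G)$ are the integrals against $G^{\otimes d}$ of

$$K+\sum_{t<d}1\{Z_t\le S-s\}\big[h(S-Z_{t+1})^++p(Z_{t+1}-S)^+\big]\quad\text{and}\quad\sum_{t<d}1\{Z_t\le S-s\}. \tag{A.13}$$

Both integrands are bounded, and the second lies in $[1,d]$. So the first three derivatives of $g(q,\cdot)$ are multilinear forms with kernels bounded by $C$, uniformly in $q$ and $G$. In particular $r(q,\cdot)$ is bounded, and Lipschitz in total variation, uniformly in $q$.

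By Fact 1(c), we may write $F=(1-v)F'+v\delta_\xi$, where $\xi$ has conditional distribution $F$ given $F$. Let $\Phi_q(x)=g(q,(1-x)F'+x\delta_\xi)$. Since $\delta_\xi-F=(1-v)(\delta_\xi-F')$, we have $r(q,F)=E[(1-v)^2\Phi_q''(v)\mid F]$. Hence

$$E\,\Omega(F,\epsilon)\le E\Big[(1-v)^2\sup_{q,q'}|\Phi_q''(v)-\Phi_{q'}''(v)|\Big], \tag{A.14}$$

where the supremum is over the pairs in the definition of $\Omega$.

Represent $F'$ as in Fact 1(b), and move the mass of all atoms after the $k$th to the first. The expected mass moved is $(\alpha_0/(1+\alpha_0))^k$. This is at most $\epsilon^2$ for $k=\lceil C\log(1/\epsilon)\rceil$. Outside an event of probability $\epsilon$, the mass moved is at most $\epsilon$.

Condition on such an $F'$ and on $\xi$, and let $\phi_q$ be defined like $\Phi_q$ from the modified distribution. Then $|\phi_q-\Phi_q|$ and $|\phi_q''-\Phi_q''|$ are at most $C\epsilon$.

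Only $k+1$ demand values now occur. They have at most $(k+2)^d$ sums with $d$ or fewer terms, counting the empty sum. By (A.13), $\phi_q$ is unchanged if $s$ is raised until $S-s$ equals one of these sums. For fixed $S-s$, it is affine in $S$ between consecutive sums. Including the two extreme feasible values of $S$, we obtain a set $\mathcal C$ of at most $Ck^{2d}$ pairs with the following property. Every function $\phi_q$ is a convex combination of two functions $\phi_{q'}$ with $q'\in\mathcal C$. The set $\mathcal C$ does not depend on $v$.

For $q,q'\in\mathcal C$, the difference $\phi_q-\phi_{q'}$ is a ratio of polynomials. Its numerator $P$ has degree at most $2d$. On $[0,1]$, its denominator lies in $[1,d^2]$ and has bounded derivatives.

Call $v$ bad if it is within $\rho=\epsilon^{1/3}$ of a complex root of any such $P$ that is not identically zero. The bad set has Lebesgue measure at most $Ck^{4d}\rho$. The density of $v$, multiplied by $(1-v)^2$, is at most $\alpha_0$. So bad values contribute at most $Ck^{4d}\rho$ to (A.14).

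If $v$ is not bad, factoring $P$ gives $|P^{(i)}(v)|\le(2d/\rho)^i|P(v)|$ for $i=1,2$. Let $q^\circ$ minimize $\phi_q(v)$ over $\mathcal C$. Then, for $q\in\mathcal C$,

$$|\phi_q''(v)-\phi_{q^\circ}''(v)|\le C\rho^{-2}\big[\phi_q(v)-\phi_{q^\circ}(v)\big].$$

This inequality is preserved under convex combinations, so it holds for every pair. For the pairs in (A.14), the bracket is at most $C\epsilon$. Altogether,

$$E\,\Omega(F,\epsilon)\le C\big(\epsilon+k^{4d}\rho+\epsilon\rho^{-2}\big)\le C\epsilon^{1/4}.\quad//$$

**Proof of Theorem 8.** Let $n\ge4$, and let $\Delta_n$ be the total variation norm of $F-F_n$. In Fact 1(b), the sample frequency $\hat b_i$ of atom $i$ satisfies $E(\hat b_i-b_i)^4\le4Eb_i/n^2$. The means $Eb_i$ decrease geometrically. Also, $F_n$ is within $2\alpha_0/n$ of the empirical distribution. Minkowski's inequality therefore gives $E\Delta_n^4\le Cn^{-2}$.

Expand $g(q,F)$ around $F_n$ and apply $E_n$. The linear term vanishes, and Fact 1(a) evaluates the quadratic term. For all $q$,

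$$\Big|g_n(q)-g(q,F_n)-\frac{r(q,F_n)}{2(\alpha_0+n+1)}\Big|\le CE_n\Delta_n^3 . \tag{A.15}$$

(i) By (A.15), $\bar\gamma_n\le Eg^*(F_n)+C/n$. By Fact 1(a),

$$E[F_n\mid F]-F=\frac{\alpha_0}{\alpha_0+n}(F_0-F).$$

Expanding around $F$, we obtain for every $q$

$$E[g^*(F_n)\mid F]\le E[g(q,F_n)\mid F]\le g(q,F)+C/n+CE[\Delta_n^2\mid F].$$

Take the infimum over $q$ and then expectations. This gives

$$\bar\gamma_n-Eg^*(F)\le C/n, \tag{A.16}$$

and (i) follows from (4.1).

(ii) Let $q_n$ be the pairs of the forecast rule, and $q_n'$ those of a posterior rule. Put $\eta_n=g_n(q_n)-\gamma_n$. Applying (A.15) to both pairs gives

$$\eta_n\le2n^{-2}+n^{-1}\big|r(q_n,F_n)-r(q_n',F_n)\big|+CE_n\Delta_n^3 . \tag{A.17}$$

Since $r$ is bounded, $E\eta_n\le C/n$. By (A.16), the cost of either pair under $F$ then exceeds $g^*(F)$ by at most $C/n$ in expectation. By Markov's inequality, both costs are below $g^*(F)+n^{-1/2}$, except with probability $Cn^{-1/2}$.

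Replacing $F_n$ by $F$ changes $r$ by at most $C\Delta_n$. Thus (A.17) and Lemma 7 give

$$E\eta_n\le Cn^{-3/2}+n^{-1}E\,\Omega(F,n^{-1/2})\le Cn^{-9/8}.$$

The series in Lemma 3 converges, and Lemma 4 completes the proof. //

## NOTES

1. A Dirichlet process on $[0,B]$ satisfies Assumption A for some $M$ if $\alpha((0,B])>32$. Choose $\epsilon>0$ with $\alpha((\epsilon,B])>32$. Then $\mu(F)\ge\epsilon F((\epsilon,B])$, and $F((\epsilon,B])$ either equals one or is Beta with first parameter above 32. In particular, the posterior of any Dirichlet process on $[0,B]$ qualifies once 33 positive demands have been observed.

2. The tolerance $(n+1)^{-2}$ avoids any question of whether the infima are attained. All infima and suprema over pairs can be restricted to the countable set in the proof of Lemma 1(i). They are therefore measurable, and the pairs $q_n$ can be chosen measurably.
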